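# A short proof of the Yamagishi–Yamada theorem on the linearized augmented Lagrangian operator

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *linearized augmented Lagrangian operator* describes the solutions of a linearly constrained convex problem in a real Hilbert space without inverting any linear operator. Yamagishi and Yamada showed that it is nonexpansive in the standard product norm if the constraint operator has norm at most one. They also showed that, for a solvable problem satisfying a strong relative interior condition, its fixed points are exactly the pairs of primal and dual solutions.**

**In this paper, we give a short proof of both statements by writing the operator in terms of its output and its residual. Nonexpansivity then takes two displayed lines, which also give the best averagedness constant when the norm is less than one. The fixed point set is identified without any duality theorem.**

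## I. INTRODUCTION

Hierarchical convex optimization selects, among the minimizers of a first criterion, the best one for a second criterion. The hybrid steepest descent method [5] performs this selection once the first stage solutions are described by the fixed points of a nonexpansive operator. For first stage criteria of the form $f+g\circ A$, Yamagishi and Yamada [1, Theorem 1] discovered that one step of the linearized augmented Lagrangian method [6], [7] is such an operator. Their theorem is stated without proof in [1]. See [2] for the journal treatment and [3] for applications.

Meanwhile, the usual route to such a theorem makes two detours. For nonexpansivity, one interprets the step as a proximal point step in an auxiliary seminorm [8], [9], and then converts the resulting estimate back to the standard norm. For the fixed point set, one invokes Fenchel–Rockafellar duality under the Attouch–Brezis condition [4], [13].

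In this paper, we prove the theorem in full generality without either detour. We eliminate the *input* of the operator in favor of its *output* and its *residual*, which gives one relation, (6) below. Nonexpansivity follows from it by monotonicity and the Cauchy–Schwarz inequality. Setting the residual to zero shows that the fixed points are the zeros of a nonnegative separable function. It then remains to exhibit one zero, and a quadratic penalty provides it. For completeness, we also derive the application to hierarchical optimization [1, Theorem 2], with one constant corrected. Earlier work is discussed in Sec. IV.

**Notation:** $\mathcal X$ and $\mathcal K$ are real Hilbert spaces of arbitrary dimension, and product spaces carry the standard inner product. The adjoint and the norm of a bounded linear operator $A$ are $A^*$ and $\|A\|_{\rm op}$. The class of proper lower semicontinuous convex functions on $\mathcal X$ is $\Gamma_0(\mathcal X)$. The indicator function of a closed convex set $C$ is $\iota_C$, and the projection onto $C$ is $P_C$. For a convex set $C$, the condition $0\in\operatorname{sri}(C)$ means that $\operatorname{cone}(C):=\{tc\mid t>0,\ c\in C\}$ is a closed linear subspace.

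The textbook facts that we use are stated in Appendix A.

## II. HYBRID STEEPEST DESCENT METHOD

To minimize a smooth convex function $\psi$ over the fixed point set $\operatorname{Fix}(T)$ of a nonexpansive operator $T$, the method of [5] iterates

$$x_{k+1}=Tx_k-\lambda_{k+1}\nabla\psi(Tx_k)$$

with slowly vanishing step sizes $\lambda_k$. Two things must therefore be checked for a candidate operator. Its fixed points must describe the first stage solutions, and it must be nonexpansive. The standard norm is the desirable one here, because a change of inner product puts the inverse of a linear operator in front of the gradient [1, Sec. IV-C]. Theorem 1 below addresses both points.

## III. PROPOSED PROOF

Let $f\in\Gamma_0(\mathcal X)$ and $g\in\Gamma_0(\mathcal K)$, and let $A\colon\mathcal X\to\mathcal K$ be bounded and linear. As in [1], assume throughout that

$$\mathcal S_1:=\operatorname*{argmin}_{x\in\mathcal X}\big(f(x)+g(Ax)\big)\neq\varnothing .\tag{1}$$

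For $z=(x,y)\in\mathcal Z:=\mathcal X\times\mathcal K$, put $F(z):=f(x)+g(y)$. Let $\mathcal A\colon\mathcal Z\to\mathcal K$ be any bounded linear operator such that $\mathcal Az=0\Leftrightarrow Ax=y$. The primal and dual solution sets are

$$\begin{aligned}\mathcal Z_1&:=\operatorname*{argmin}_{z\in\mathcal Z}\big(F(z)+\iota_{\{0\}}(\mathcal Az)\big)=\{(x,Ax)\mid x\in\mathcal S_1\},\\ \mathcal Z_1^*&:=\operatorname*{argmin}_{\nu\in\mathcal K}F^*(\mathcal A^*\nu).\end{aligned}\tag{2}$$

On $\mathcal H:=\mathcal Z\times\mathcal K$, define $\mathcal T\colon(z,\nu)\mapsto(p,q)$ by

$$p=\operatorname{prox}_F\big(z+\mathcal A^*(\nu-\mathcal Az)\big),\qquad q=\nu-\mathcal Ap.\tag{3}$$

The following statement contains [1, Theorem 1].

**Theorem 1.** *(a) If*

$$0\in\operatorname{sri}(\mathcal A\operatorname{dom}(F)),\tag{4}$$

*then $\operatorname{Fix}(\mathcal T)=\mathcal Z_1\times\mathcal Z_1^*\neq\varnothing$.*

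*(b) For all $w_1,w_2\in\mathcal H$,*

$$\|w_1-w_2\|^2-\|\mathcal Tw_1-\mathcal Tw_2\|^2\ \ge\ (1-\|\mathcal A\|_{\rm op})\,\|(I-\mathcal T)w_1-(I-\mathcal T)w_2\|^2.\tag{5}$$

*In particular, $\mathcal T$ is nonexpansive whenever $\|\mathcal A\|_{\rm op}\le1$.*

*Proof.* Substitute $(z,\nu)=(p,q)+(d,e)$ in (3). By Fact 1(ii), this point has output $(p,q)$, and hence residual $(d,e)$, if and only if

$$e=\mathcal Ap\qquad\text{and}\qquad d+\mathcal A^*(q-\mathcal Ad)\in\partial F(p).\tag{6}$$

**(b)** Let $\Delta$ denote the value of a quantity at $w_1$ minus its value at $w_2$. By (6) and the monotonicity of $\partial F$,

$$\langle\Delta p,\Delta d\rangle+\langle\Delta q,\Delta e\rangle\ \ge\ \langle\Delta e,\mathcal A\Delta d\rangle .$$

The left side of (5) is $\|\Delta d\|^2+\|\Delta e\|^2$ plus twice the left side of this inequality. It is therefore at least

$$\|\Delta d\|^2+\|\Delta e\|^2+2\langle\Delta e,\mathcal A\Delta d\rangle\ \ge\ (1-\|\mathcal A\|_{\rm op})\big(\|\Delta d\|^2+\|\Delta e\|^2\big).\tag{7}$$

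**(a)** *One fixed point suffices.* Setting $(d,e)=0$ in (6) shows that $(z,\nu)$ is fixed if and only if $\mathcal Az=0$ and $\mathcal A^*\nu\in\partial F(z)$. By the Fenchel–Young inequality, these pairs are exactly the zeros of the nonnegative function

$$(z,\nu)\mapsto\big[F(z)+\iota_{\{0\}}(\mathcal Az)\big]+F^*(\mathcal A^*\nu).$$

If this function has a zero, then its zeros are its minimizers. These form $\mathcal Z_1\times\mathcal Z_1^*$, because the variables are separated.

*One fixed point exists.* Take $z_\star\in\mathcal Z_1$ and put $G:=F+\frac12\|\cdot-z_\star\|^2$. By Fact 1(iii), $G$ is coercive and bounded below, and $G+\frac n2\|\mathcal A\,\cdot\|^2$ has a minimizer $z_n$ for each $n\ge1$. The vector $\nu_n:=-n\mathcal Az_n$ lies in $L:=\operatorname{cone}(\mathcal A\operatorname{dom}(F))$, since $L$ is a closed subspace by (4). Fact 1(ii) gives $\mathcal A^*\nu_n\in\partial G(z_n)$, so

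$$(\forall z\in\mathcal Z)\qquad G(z)-\langle\nu_n,\mathcal Az\rangle\ \ge\ G(z_n)+n\|\mathcal Az_n\|^2\ \ge\ G(z_n).\tag{8}$$

Taking $z=z_\star$ shows that $(z_n)$ is bounded. Letting $z$ range over $\operatorname{dom}(F)$ shows that $\sup_n\langle\nu_n,u\rangle<\infty$ for every $u\in L$. Hence $(\nu_n)$ is bounded, by Fact 2 applied in $L$, and so $\mathcal Az_n=-\nu_n/n\to0$.

Let $(\bar z,\bar\nu)$ be the weak limit of a subsequence of $(z_n,\nu_n)$. Then $\mathcal A\bar z=0$, and weak lower semicontinuity turns (8) into

$$(\forall z\in\mathcal Z)\qquad G(z)-\langle\bar\nu,\mathcal Az\rangle\ \ge\ G(\bar z)\ \ge\ F(\bar z)\ \ge\ F(z_\star).$$

The left side equals $F(z_\star)$ at $z=z_\star$, so $z_\star$ minimizes it. By Fact 1(ii), $\mathcal A^*\bar\nu\in\partial F(z_\star)$. Thus $(z_\star,\bar\nu)\in\operatorname{Fix}(\mathcal T)$. $\blacksquare$

**Remark 1:** *If $\|\mathcal A\|_{\rm op}<1$, then (5) and Fact 3(i) show that $\mathcal T$ is $\frac1{2-\|\mathcal A\|_{\rm op}}$-averaged in the standard norm.*

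**Remark 2:** *The factor $1-\|\mathcal A\|_{\rm op}$ in (5) cannot be increased in general. Take $\mathcal X=\mathcal K=\mathbb R$, $f=g=0$, $A=0$, and $\mathcal A(x,y)=ay$ with $a>0$. Then $\mathcal T0=0$ and*

$$\mathcal T(0,\,1-a,\,1+a-a^2)=(0,\,1,\,1-a^2).$$

*For these two inputs, both sides of (5) equal $2a^2(1-a)$. So in this example the constant of Remark 1 is optimal if $a<1$, the operator is not averaged if $a=1$, and it is not nonexpansive if $a>1$.*

We turn to the second stage. Let $\psi\colon\mathcal X\to\mathbb R$ be convex and differentiable, with a Lipschitzian and $\eta$-strongly monotone gradient. Put $\mathcal S_2:=\operatorname{argmin}_{x\in\mathcal S_1}\psi(x)$. For $\eta_z,\eta_\nu>0$, the regularized criterion of [1] is

$$\Upsilon(z,\nu):=\psi(x)+\tfrac{\eta_z}2\|\mathcal Az\|^2+\tfrac{\eta_\nu}2\|\nu\|^2,\qquad z=(x,y).$$

**Theorem 2** (cf. [1, Theorem 2])**.** *(a) Under (4), $\mathcal S_2$ is a singleton $\{x_{\star\star}\}$, and $w_\star:=(x_{\star\star},Ax_{\star\star},P_{\mathcal Z_1^*}(0))$ is the only minimizer of $\Upsilon$ over $\operatorname{Fix}(\mathcal T)$.*

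*(b) $\nabla\Upsilon(z,\nu)=\big((\nabla\psi(x),0)+\eta_z\mathcal A^*\mathcal Az,\ \eta_\nu\nu\big)$.*

*(c) $\nabla\Upsilon$ is strongly monotone provided that, for some $\eta_{\mathcal Z}>0$,*

$$(\forall z=(x,y)\in\mathcal Z)\qquad\eta\|x\|^2+\eta_z\|\mathcal Az\|^2\ge\eta_{\mathcal Z}\|z\|^2.\tag{9}$$

*For $\mathcal A(x,y)=Ax-y$, one can take $\eta_{\mathcal Z}=\min\Big\{\frac\eta2,\ \frac{\eta\eta_z}{\eta+2\eta_z\|A\|_{\rm op}^2}\Big\}$.*

*(d) Assume (4) and $\|\mathcal A\|_{\rm op}\le1$. Fix $\tau\in(0,1]$, put $\mathcal T_\tau:=(1-\tau)I+\tau\mathcal T$, and assume that $\nabla\Upsilon$ is strongly monotone over $\mathcal T_\tau(\mathcal H)$. If $(\lambda_k)\subset[0,1]$ satisfies $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then*

$$w_{k+1}=\mathcal T_\tau w_k-\lambda_{k+1}\nabla\Upsilon(\mathcal T_\tau w_k)\tag{10}$$

*converges strongly to $w_\star$ from every $w_0\in\mathcal H$.*

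The proof is in Appendix B.

**Remark 3:** *Theorem 2 differs from [1, Theorem 2] in two places. First, (d) needs no condition on $\lambda_k-\lambda_{k+1}$. Second, the explicit constant in (c) is corrected. For $\mathcal X=\mathcal K=\mathbb R$, $A=2$, $\eta=1$ and $\eta_z=4$, the formula printed in [1] gives $\eta_{\mathcal Z}=1/2$, which violates (9) at $z=(1,2)$.*

## IV. DISCUSSIONS

We compare the proof of Theorem 1 with existing arguments and identify what it borrows. The operator, its nonexpansivity and its fixed point characterization are due to Yamagishi and Yamada [1], [2]. The text of the proof in [2] was not available for a line-by-line comparison, so we compare with the shortest route we know through standard results.

### A. Proximal point steps in a seminorm

Primal-dual methods are commonly analyzed as preconditioned proximal point methods [8], [9]. Related analyses of augmented Lagrangian methods in weighted norms or seminorms appear in [10], [11], [12]. For $\mathcal T$, this route introduces

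$$M:=\operatorname{diag}(I-\mathcal A^*\mathcal A,\ I),\qquad B(z,\nu):=(\partial F(z)-\mathcal A^*\nu)\times\{\mathcal Az\}.$$

One checks that $M$ is positive semidefinite when $\|\mathcal A\|_{\rm op}\le1$, that $B$ is monotone, and that $M(w-\mathcal Tw)\in B(\mathcal Tw)$. This gives firm nonexpansivity in the seminorm of $M$, which is not yet the desired conclusion. One must still expand the three squared seminorms and cancel $\|\mathcal A\Delta p\|^2$ against $\|\Delta e\|^2$. The outcome is

$$\|\Delta w\|^2-\|\Delta(\mathcal Tw)\|^2\ \ge\ \|\Delta d\|^2-\|\mathcal A\Delta d\|^2+\|\mathcal A\Delta z\|^2.\tag{11}$$

Since $\mathcal Az=e+\mathcal Ad$, the right side of (11) equals the left side of (7), so Sec. III also proves (11). We claim no novelty for this estimate. As we recall, one of the same form is obtained in [2] and used in [3].

The simplification lies in the derivation. Relation (6) needs neither $M$ nor $B$, only one square is expanded, and the norm never changes. It also leaves a single cross term, from which the sharp factor in (5) is read off. We have not seen the resulting averagedness constant stated elsewhere.

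### B. Fenchel–Rockafellar duality

The tools recalled in [1] for part (a) are strong duality and the characterization of primal-dual solutions [4, Theorems 15.23 and 19.1]. The separability argument replaces the second, and the penalty argument replaces the first. A reader willing to quote strong duality may omit the penalty argument. We include it so that the only analytic step of the theorem is proved, and it needs no calculus of conjugates or infimal convolutions.

The ingredients of that step are classical. Obtaining multipliers from a quadratic penalty centered at a solution follows McShane [14]. Using the uniform boundedness principle under a condition like (4) follows Attouch and Brezis [13].

### C. Step sizes

For averaged operators, the conditions $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$ are known to suffice in Halpern's iteration [15], and such results transfer to the hybrid steepest descent method [16]. By Remark 2, however, $\mathcal T_\tau$ need not be averaged when $\tau=\|\mathcal A\|_{\rm op}=1$. Appendix B covers this case as well, by subtracting a multiple of $\|\mathcal Az_k\|^2$ from the squared distance to the solution. The rest is a standard subsequence argument in the spirit of [17].

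## APPENDIX

### A. Elements of convex analysis and fixed point theory

The following facts hold in every real Hilbert space; see [4]. Theorem 1 uses only Facts 1 and 2.

**Fact 1.** *Let $h$ be proper, lower semicontinuous and convex, and let $\theta$ be real-valued, convex and Fréchet differentiable.*

*(i) $h$ is weakly lower semicontinuous, and $\partial h$ is monotone: $\langle z_1-z_2,u_1-u_2\rangle\ge0$ whenever $u_i\in\partial h(z_i)$.*

*(ii) A point $z$ minimizes $h+\theta$ if and only if $-\nabla\theta(z)\in\partial h(z)$. In particular, $p=\operatorname{prox}_h(u)$ if and only if $u-p\in\partial h(p)$.*

*(iii) If $\theta$ is strongly convex, then $h+\theta$ is coercive and has exactly one minimizer.*

*(iv) (Fenchel–Young) $h(z)+h^*(u)\ge\langle z,u\rangle$, with equality if and only if $u\in\partial h(z)$.*

**Fact 2.** *A sequence $(\nu_n)$ is bounded if $\sup_n\langle\nu_n,u\rangle<\infty$ for every $u$ in the space (uniform boundedness). Every bounded sequence has a weakly convergent subsequence.*

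**Fact 3.** *(i) For $\alpha\in(0,1)$, an operator $T$ is $\alpha$-averaged, that is, $T=(1-\alpha)I+\alpha N$ with $N$ nonexpansive, if and only if for all $u,v$*

$$\|u-v\|^2-\|Tu-Tv\|^2\ge\tfrac{1-\alpha}\alpha\|(I-T)u-(I-T)v\|^2.$$

*(ii) (Demiclosedness) If $T$ is nonexpansive, $w_k\rightharpoonup\bar w$ and $w_k-Tw_k\to0$, then $T\bar w=\bar w$.*

### B. Proof of Theorem 2

**(a)** By Theorem 1(a), $\operatorname{Fix}(\mathcal T)$ consists of the points $(x,Ax,\nu)$ with $x\in\mathcal S_1$ and $\nu\in\mathcal Z_1^*$. Both sets are nonempty, closed and convex. At such a point $\Upsilon=\psi(x)+\frac{\eta_\nu}2\|\nu\|^2$. Minimize the two terms separately, using Fact 1(iii).

**(b)** Differentiate term by term.

**(c)** By (b) and (9), $\nabla\Upsilon$ is $\min\{\eta_{\mathcal Z},\eta_\nu\}$-strongly monotone. If $\mathcal Az=Ax-y$, the Cauchy–Schwarz inequality gives

$$\|y\|^2\le\big(\|A\|_{\rm op}\|x\|+\|\mathcal Az\|\big)^2\le\Big(\tfrac{2\|A\|_{\rm op}^2}\eta+\tfrac1{\eta_z}\Big)\Big(\tfrac\eta2\|x\|^2+\eta_z\|\mathcal Az\|^2\Big).$$

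Dividing by the first factor on the right and adding $\frac\eta2\|x\|^2$ gives (9) with the stated constant.

**(d)** Write $w_k=(z_k,\nu_k)$, $v_k:=\mathcal T_\tau w_k$, $\Phi:=\nabla\Upsilon$ and $\lambda:=\lambda_{k+1}$. Let $\Phi$ be $\beta$-Lipschitzian on $\mathcal H$ and $\rho$-strongly monotone over $\mathcal T_\tau(\mathcal H)$, a set that contains $v_k$ and $w_\star$. We consider only $k$ so large that $\lambda\le\min\{\rho/\beta^2,1/\rho\}$.

*Boundedness.* Expanding the square gives

$$\|v_k-w_\star-\lambda(\Phi v_k-\Phi w_\star)\|^2\le(1-\rho\lambda)\|v_k-w_\star\|^2.$$

Since $\mathcal T_\tau$ is nonexpansive,

$$\|w_{k+1}-w_\star\|\le\big(1-\tfrac{\rho\lambda}2\big)\|w_k-w_\star\|+\lambda\|\Phi w_\star\|\le\max\big\{\|w_k-w_\star\|,\ \tfrac2\rho\|\Phi w_\star\|\big\}.$$

So $(w_k)$, $(v_k)$ and $(\Phi v_k)$ are bounded, and $w_{k+1}-v_k\to0$.

*A recursion.* Put $(d_k,e_k):=w_k-\mathcal Tw_k$ and

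$$\begin{aligned}
a_k&:=\|w_k-w_\star\|^2-\tfrac\tau2\|\mathcal Az_k\|^2\ \ge\ \tfrac12\|w_k-w_\star\|^2,\\
R_k&:=\tau\big(\|d_k\|^2-\|\mathcal Ad_k\|^2\big)+\tfrac\tau2\big(\|\mathcal Az_k\|^2+\|\mathcal Az_{k+1}\|^2\big)\ \ge\ 0,\\
c_k&:=\rho a_k-2\langle\Phi v_k,v_k-w_\star\rangle+\lambda\|\Phi v_k\|^2 .
\end{aligned}$$

The two lower bounds use $\|\mathcal A\|_{\rm op}\le1$ and $\mathcal A(x_{\star\star},Ax_{\star\star})=0$. The sequence $(c_k)$ is bounded. By (11) for the pair $(w_k,w_\star)$ and the convexity of $\|\cdot\|^2$,

$$\|v_k-w_\star\|^2\le\|w_k-w_\star\|^2-\tau\big(\|d_k\|^2-\|\mathcal Ad_k\|^2+\|\mathcal Az_k\|^2\big).$$

Expanding $\|w_{k+1}-w_\star\|^2$ by (10) now yields

$$a_{k+1}\le(1-\rho\lambda)a_k+\lambda c_k-R_k.\tag{12}$$

*Convergence.* Fix $\varepsilon>0$. We claim that $\lambda c_k-R_k\le\rho\lambda\varepsilon$ for all large $k$. If not, there is a subsequence of indices along which $c_k>\rho\varepsilon$ and $R_k\to0$.

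Along it, $\mathcal Az_k\to0$ and $\mathcal Az_{k+1}\to0$. The $\mathcal Z$-component of $w_{k+1}-v_k$ is $z_{k+1}-z_k+\tau d_k$, so $\mathcal Ad_k\to0$. Then $R_k\to0$ forces $d_k\to0$, and also $e_k=\mathcal Az_k-\mathcal Ad_k\to0$. Hence $w_k-\mathcal Tw_k\to0$ and $w_k-v_k\to0$. By Facts 2 and 3(ii), we may assume that $v_k\rightharpoonup\bar w\in\operatorname{Fix}(\mathcal T)$ along the subsequence. Strong monotonicity gives

$$c_k\le\rho\|w_k-w_\star\|^2-2\rho\|v_k-w_\star\|^2-2\langle\Phi w_\star,v_k-w_\star\rangle+\lambda\|\Phi v_k\|^2 .$$

Therefore $\limsup c_k\le-2\langle\Phi w_\star,\bar w-w_\star\rangle\le0$ along the subsequence, because $w_\star$ minimizes $\Upsilon$ over the convex set $\operatorname{Fix}(\mathcal T)$. This contradicts $c_k>\rho\varepsilon$ and proves the claim.

By the claim and (12), $a_{k+1}-\varepsilon\le(1-\rho\lambda_{k+1})(a_k-\varepsilon)$ for all large $k$. Since $\sum_k\lambda_k=\infty$, we obtain $\limsup_k a_k\le\varepsilon$. As $\varepsilon$ is arbitrary, $w_k\to w_\star$. $\blacksquare$
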